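# From Kernel Regression to the Narrowest Network: The Phases of Over-parameterized PAC-Bayesian Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

PAC-Bayesian learning trains the means and variances of a probabilistic neural network by minimizing its expected loss plus $\lambda$ times a KL divergence to the random initialization. For wide networks in the neural tangent parameterization, the outcome has been described as kernel ridge regression with ridge proportional to $\lambda$. This paper asks what happens when the ridge is removed. We show that the global minimizers do not tend to the kernel interpolant. Consider a two-layer ReLU network of width $m$ with inputs in an open half-space of $\mathbb R^d$, prior variance $\sigma_0^2$, initialization variance $\hat\sigma^2$ and $\lambda=m^{-\gamma}$. For $\gamma>1$ almost all neurons fall silent. Beyond the sharp threshold $\gamma_c=1+\max\{1/4,\ \hat\sigma^2/(d\sigma_0^2)\}$, the labels recruit about $\sqrt m$ neurons, which form an interpolant of minimum weighted variation norm. For exponentially small $\lambda$, the number of active neurons is exactly the width of the narrowest interpolating network. Finally, after a label-independent offset is subtracted, the solution learns functions of bounded variation norm at the dimension-free rate $\tilde O(1/n)$, which no kernel method attains for $d\ge5$.

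## 1 Introduction

A PAC-Bayesian bound can serve as a training objective, and networks trained on it can have non-vacuous risk certificates (Langford & Caruana, 2001; Dziugaite & Roy, 2017). Huang et al. (2022) call this method *PAC-Bayesian learning* and analyze it for wide two-layer networks. They arrive at kernel ridge regression with a probabilistic neural tangent kernel (PNTK) and ridge $\lambda/\sigma_0^2$, where $\lambda$ is the weight of the KL term.

The weight $\lambda$ is a tuned hyperparameter, and their experiments take it as low as $10^{-4}$. Their width requirement does not involve $\lambda$, which suggests that a vanishing weight simply gives kernel interpolation. However, the derivation holds the variances of the weights fixed. When the variances are trained, two questions arise.

**Q1:** Which interpolant does PAC-Bayesian learning select when $\lambda$ vanishes as the width grows?

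**Q2:** How well does it generalize compared with kernel methods?

The answers come from a choice that every neuron faces. Weight noise increases the expected loss, so for small $\lambda$ each neuron must suppress its noise. It can make all $d$ of its weights precise, at a cost of about $\frac d2\log\frac1{m\lambda}$ nats. It can also move into the flat part of the ReLU, which is usually much cheaper. The objective thus contains a hidden fixed charge for each neuron in use.

Writing $\alpha=d\sigma_0^2/(2\hat\sigma^2)$, we obtain the following phases.

| KL weight | Active neurons | Global minimizer |
|---|---|---|
| $m\lambda\to\infty$ | order $m$ | kernel ridge regression |
| $m^{-\gamma}$ with $1<\gamma<\gamma_c$ | $m^{1-\alpha(\gamma-1)+o(1)}$, or none | the initialization selects the active neurons |
| $\gamma>\gamma_c$, down to $e^{-o(m)}$ | order $\sqrt{m/\log(1/\lambda)}$ | minimum weighted variation norm |
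| at most $e^{-Cm}$ | the minimum possible | narrowest interpolating network |

Our contributions are the following.

- We identify the variation-norm phase, with an explicit weight and the exact leading term of the objective. It occurs at NTK scaling, with a frozen output layer and a penalty centered at the initialization.
- We prove that $\gamma_c$ is sharp for inputs in convex position, by finding the growth exponent of the number of active neurons on both sides of it.
- We show that for small enough $\lambda$, the ordinary Gaussian objective solves the minimum-width interpolation problem.
- We prove a generalization bound that separates the resulting predictor from all kernel methods.

All results concern global minimizers. We make no claim that gradient descent finds them.

## 2 Related Work

**PAC-Bayesian learning at large width.** Besides Huang et al. (2022), the closest work is Clerico et al. (2023), who show that a bounded KL term keeps a wide stochastic network lazy. Coker et al. (2022) prove that untempered mean-field inference with odd activations reverts to the prior. Huix et al. (2022) identify a KL weight of order $1/m$ as the balanced choice under $1/m$ output scaling. Zhang & Randrianarisoa (2026) study tempering in wide linear networks. Our main results concern ReLU networks with $\lambda\ll1/m$, which these analyses do not cover.

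**Pruning by variational objectives.** The coding cost of precise weights goes back to Hinton & van Camp (1993). Trippe & Turner (2018) observed that mean-field networks prune hidden units through their output weights. The idea that a logarithmic variance cost counts active units appears in the analysis of variational autoencoders by Dai & Wipf (2019). Nagayasu & Watanabe (2023) use inactive ReLU units to bound the exact Bayesian free energy by the size of a smaller network, and Wang & Yang (2026) transfer that bound to Gibbs posteriors. We determine what this mechanism selects when it competes with a diverging width and a random prior center.

**Kernel and sparse regimes.** A deterministic NTK network penalized toward its initialization performs kernel ridge regression (Jacot et al., 2018; Hu et al., 2020). Minimum variation-norm interpolants (Bach, 2017) usually arise from weight decay toward zero (Savarese et al., 2019) or from a vanishing initialization scale (Neumayer et al., 2024). Neither is present here. Nakhleh & Nowak (2025) obtain sparsest ReLU interpolants as global minimizers of an $\ell^p$ penalty designed for that purpose.

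## 3 Preliminary

### 3.1 Notation

We write $\phi$ for the ReLU, and $\Phi$ and $p$ for the standard normal distribution function and density. The data $X\in\mathbb R^{n\times d}$ and $Y\in\mathbb R^n$ are fixed, with $d\ge2$, and $m\to\infty$. All inputs have unit norm. The positive constants $c,C$ may depend on the data and on other fixed parameters, but not on $m$ or the initialization. "Whp" means with probability tending to one. Probabilistic statements hold simultaneously for all global minimizers.

### 3.2 Over-parameterized Probabilistic Neural Network

We use the model of Huang et al. (2022):
$$f(x)=\frac1{\sqrt m}\sum_{r=1}^m v_r\,\phi(w_r^\top x).$$
The $v_r$ are independent uniform signs and are not trained. Under the posterior $Q$, the weights $w_r\sim\mathcal N(\mu_r,\operatorname{diag}\sigma_r^2)$ are independent. Under the prior $Q_0$, they are $\mathcal N(\xi_r,\sigma_0^2I)$, where the initial means $\xi_r\sim\mathcal N(0,\hat\sigma^2I)$ are independent of each other and of the signs. We write $\theta_r=(\mu_r,\sigma_r)$, $\hat f=\mathbb E_Qf$ and $\hat f_0=\mathbb E_{Q_0}f$.

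**Assumption 3.1.** The inputs are distinct and have no zero entry. There is a unit vector $e$ with $e^\top x_i>0$ for all $i$.

The last condition holds whenever the inputs carry a bias coordinate. Let $\mathcal K$ be the convex cone generated by the inputs, and let $\Pi$ be the projection onto it. By Moreau's decomposition, $\Pi'\xi:=\xi-\Pi\xi$ is orthogonal to $\Pi\xi$ and is the projection of $\xi$ onto the cone $\{w:Xw\le0\}$.

### 3.3 The PAC-Bayesian Objective

The objective is
$$\mathcal B(Q)=\frac1{2n}\sum_{i=1}^n\mathbb E_Q\big(f(x_i)-y_i\big)^2+\lambda\frac{\mathrm{KL}(Q\|Q_0)}n .$$
Minimizers exist because the KL term has compact sublevel sets. Dividing the weights, labels and $\hat\sigma$ by $\sigma_0$, and $\lambda$ by $\sigma_0^2$, only rescales $\mathcal B$. **We therefore set $\sigma_0=1$ from now on.**

Let $M(\theta;x)=\mathbb E\phi(w^\top x)$ be the mean output of one neuron, and let $M(\theta)=(M(\theta;x_i))_{i\le n}$. Let $V(\theta)=\sum_i\operatorname{Var}\phi(w^\top x_i)$ and $\beta=1/(2m\lambda)$. The bias–variance decomposition gives
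$$\mathcal E:=\frac n\lambda\mathcal B=\beta\|R\|^2+\sum_rU_r(\theta_r),\qquad R=\sum_rv_rM(\theta_r)-\sqrt m\,Y. \tag{1}$$
Here $U_r=U_{\xi_r}$ is the single-neuron potential
$$U_\xi(\theta)=\beta V(\theta)+\tfrac12\|\mu-\xi\|^2+\sum_{k=1}^d\kappa(\sigma_k),\qquad\kappa(s)=\tfrac{s^2-1}2-\log s .$$

We assume that $\gamma=\lim\log(1/\lambda)/\log m$ exists, possibly equal to $\infty$. For $\gamma>1$ we put
$$L=\log\beta,\qquad T=\sqrt{dL},\qquad\rho=\big(2\alpha(\gamma-1)\big)^{-1/2}.$$
Thus $\gamma>\gamma_c$ means that $\gamma>5/4$ and $\rho<1$.

**Definition 3.2 (Dormant and active neurons).** Let $s_i=\|\sigma\odot x_i\|$ and $z_i=\mu^\top x_i/s_i$, so that a neuron fires on $x_i$ with probability $\Phi(z_i)$. The neuron is *dormant* if $z_i\le-z_0$ for all $i$, where $z_0$ is the absolute constant of Lemma A.1. Otherwise it is *active*. The set of active indices is $A$.

### 3.4 Variation Norm

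For a signed measure $\nu$ on the unit sphere, let $f_\nu(x)=\int\phi(u^\top x)\,\nu(du)$. The *variation norm* of a function is the least total variation $\|\nu\|$ of a measure representing it. The active neurons define the measure
$$\nu_m=\frac1{\sqrt m}\sum_{r\in A}v_r\|\mu_r\|\,\delta_{\mu_r/\|\mu_r\|},$$
where terms with $\mu_r=0$ are omitted.

## 4 Theoretical Results

### 4.1 Optimization analysis

For a unit vector $u$, define
$$g_\rho(u)=\min_{\|\zeta\|\le\rho}\Big\{\sqrt{1+\operatorname{dist}(\zeta,\mathcal K)^2}-u^\top\zeta\Big\}.$$
This weight is continuous, takes values in $[1-\rho,1]$, and equals $1-\rho$ on $\mathcal K$. For $\rho<1$, consider the interpolation problem
$$\Gamma=\min\Big\{\int g_\rho\,d|\nu|\ :\ f_\nu(X)=Y\Big\}. \tag{2}$$
Let $U_r^\circ$ be the minimum of $U_r$ over dormant parameters. It does not depend on the labels.

**Theorem 4.1 (Variation-norm phase).** Suppose $\gamma>\gamma_c$ and $\log(1/\lambda)=o(m)$. Then:

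1. $\min\mathcal E=\sum_rU_r^\circ+(\Gamma+o_P(1))\,T\sqrt m$.
2. The bounded-Lipschitz distance from $\nu_m$ to the solution set of (2) tends to zero in probability.
3. For every unit $x\in\mathcal K$, we have $\hat f(x)=f_{\nu_m}(x)+o_P(1)$.
4. If $Y\neq0$, then whp $c\sqrt{m/L}\le|A|\le C\sqrt{m/L}$.

When $\gamma=\infty$ we have $g_0\equiv1$, and (2) is the usual minimum variation-norm problem. For finite $\gamma$ the weight gives a discount in directions near the data, because some neurons were initialized unusually far out in those directions. With a single data point, the unique solution is $y_1\delta_{x_1}$, so the learned features align with the input.

The proof rests on two lemmas about a single neuron. All proofs are in the Appendix.

**Lemma 4.2 (Cost of an active neuron).** Let $\beta\ge1$. If $\theta$ is active, then
$$U_\xi(\theta)\ge\tfrac12T^2+\tfrac12\|\mu-\xi\|^2+c\beta\|\sigma\|^2-C.$$
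If all $\sigma_k=\beta^{-1/2}$, then $U_\xi(\theta)\le\frac12T^2+\frac12\|\mu-\xi\|^2+C$.

**Lemma 4.3 (Cost and output of a dormant neuron).** The dormant parameters form a convex set on which $U_\xi$ is 1-strongly convex. Let $\theta^\circ$ be the minimizer on this set and $U^\circ$ the minimum. Fix $\epsilon\in(0,\frac1{10})$ and put $\eta=\beta^{-1+3\epsilon}$. Let $\beta$ be large, $\|\xi\|\le L$, $\theta$ dormant and $\Delta=U_\xi(\theta)-U^\circ$. Then:

(a) $0\le U^\circ-\frac12\|\Pi\xi\|^2\le C\log L$.

(b) $\frac12\|\mu-\Pi'\xi\|^2+\beta V(\theta)+\sum_k\kappa(\sigma_k)\le\Delta+C\log L$.

(c) For every unit $x\in\mathcal K$, we have $M(\theta^\circ;x)\le\eta$ and
$$|M(\theta;x)-M(\theta^\circ;x)|\le\begin{cases}\eta\sqrt\Delta&\text{if }\Delta\le\epsilon L,\\ \beta^{-1/2}\Delta&\text{otherwise.}\end{cases}$$

The two lemmas show that the price of activating a neuron at the mean $\mu$ is, up to $O(\log L)$,
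$$P(\mu,\xi)=\tfrac12\big(T^2+\|\mu-\xi\|^2-\|\Pi\xi\|^2\big)=\tfrac12\big(T^2+\|\Pi'\xi\|^2+\|\mu\|^2\big)-\mu^\top\xi. \tag{3}$$
This is a fixed charge plus a quadratic cost. Spreading a given output over the best number of neurons makes the total cost linear in that output, which produces (2).

The two conditions in $\gamma>\gamma_c$ exclude two cheaper ways to fit the labels. If $\rho>1$, many more than $\sqrt m$ neurons can be active at no extra price. If $\gamma<5/4$, it is cheaper to adjust the small firing probabilities of dormant neurons.

### 4.2 Varying the KL weight

We first record the kernel phase, with the variances trained. Define
$$\Theta(x,x')=\mathbb E_\xi\Big[x^\top x'\,\Phi(\xi^\top x)\Phi(\xi^\top x')+\tfrac12\sum_kx_k^2x_k'^2\,p(\xi^\top x)p(\xi^\top x')\Big].$$
This is a smoothed version of the PNTK of Huang et al. (2022), and it tends to their kernel as $\hat\sigma/\sigma_0\to\infty$.

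**Theorem 4.4 (Kernel phase).** Suppose $\lambda$ is bounded and $m\lambda\to\infty$. Then $\max_r\|\theta_r-(\xi_r,\mathbf 1)\|=o_P(1)$, and for every unit $x$,
$$\hat f(x)=\hat f_0(x)+\Theta(x,X)\big(\Theta(X,X)+\lambda I\big)^{-1}\big(Y-\hat f_0(X)\big)+o_P(1).$$

Say that the inputs are in *convex position* if for each $i$ there is a unit vector $\omega_i\perp x_i$ with $\omega_i^\top x_j<0$ for all $j\ne i$. Unit inputs whose last coordinate is a common bias $b>0$ have this property, with $\omega_i$ proportional to $x_i-(0,\dots,0,1/b)$.

**Theorem 4.5 (Pruning phase).** Suppose $1<\gamma<\gamma_c$ and the inputs are in convex position. Fix $\delta\in(0,1)$. Call neuron $r$ *misplaced* if it is dormant with $\|\Pi\xi_r\|>(1+\delta)T$, or active with $\|\Pi\xi_r\|\le(1-\delta)T$. Then $\hat f(X)\to Y$ in probability, and whp:

1. At most $m^{1/2+o(1)}$ neurons are misplaced, and none is misplaced if $\gamma<5/4$.
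2. With $q=1-\alpha(\gamma-1)$, we have $|A|=m^{q+o(1)}$ if $q>0$, and $A=\emptyset$ if $q<0$.

Hence $\gamma_c$ cannot be lowered in Theorem 4.1. For $\alpha\le2$, the exponent of $|A|$ decreases to $1/2$ and then stays there. For $\alpha>2$, it falls below $1/2$ and jumps back at $\gamma=5/4$. For $\alpha>4$, there is a window in which the network fits the labels with no active neuron.

At the other extreme, the fixed charge dominates every other cost. Let $k^*$ be the least $k$ for which some network $\sum_{j\le k}\pm\phi(u_j^\top x)$, with $u_j\in\mathbb R^d$, interpolates the data.

**Theorem 4.6 (Minimum-width phase).** There is a constant $C_0=C_0(X,Y)$ such that, if $L\ge C_0m$, then whp $|A|=k^*$. Moreover, in probability, $f_{\nu_m}(X)\to Y$ and $\hat f-f_{\nu_m}\to0$ uniformly on the unit vectors of $\mathcal K$.

### 4.3 Generalization analysis

Dormant neurons may fire on test inputs outside $\mathcal K$. We remove their contribution with the offset
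$$b_m(x)=\frac1{\sqrt m}\sum_rv_rM(\theta_r^\circ;x).$$
It plays the role of $\hat f_0$ in the kernel phase. It uses no labels and is determined by $m$ strongly convex problems in $2d$ variables.

**Theorem 4.7 (Dimension-free fast rate).** Let $n\ge2$. Suppose the inputs are i.i.d. and satisfy Assumption 3.1 almost surely. Let $y_i=f^*(x_i)$, where $f^*$ has variation norm at most $B$ for some $B>0$. Suppose $\gamma>\max\{\gamma_c,5/2\}$ and $\log(1/\lambda)=o(m)$. Then, with probability at least $1-\delta-o(1)$ over the sample and the initialization,
$$\mathbb E_x\big(\hat f(x)-b_m(x)-f^*(x)\big)^2\le\frac{KB^2}{(1-\rho)^2}\cdot\frac{\log^3n+\log(1/\delta)}n,$$
where $K$ is an absolute constant.

For example, if $d\sigma_0^2\ge\hat\sigma^2$, the choice $\lambda=m^{-3}$ qualifies and gives $\rho\le1/\sqrt2$. For comparison we recall a standard lower bound (see Bach, 2017; Wu & Long, 2022).

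**Proposition 4.8 (Kernel lower bound).** Let the inputs be uniform on a hemisphere, and let $f^*(x)=\phi(u^\top x)$ with $u$ uniform on the sphere. Every predictor that is affine in $Y$ has average squared error at least $c_d\,n^{-3/(d-1)}$.

This covers kernel ridge regression with any label-independent kernel, ridge and offset. For $d\ge5$, lowering the KL weight therefore improves the rate by a power of $n$.

## 5 Discussion

The KL weight in PAC-Bayesian learning does more than set a ridge. Through the trained variances, it moves the minimizer from a Hilbert norm to a variation norm and then to a neuron count.

The analysis has several limits. The data are fixed while the width grows, and our error terms vanish only logarithmically for polynomial $\lambda$. For $1<\gamma<\gamma_c$ we describe the active neurons but not the test predictions, and we do not treat the boundaries between phases. In the three sparse phases the KL divergence is at least of order $m$, so the PAC-Bayesian certificate is vacuous and Theorem 4.7 needs a different argument. Whether an efficient algorithm reaches these minimizers remains open.

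## References

- Bach, F. Breaking the curse of dimensionality with convex neural networks. *JMLR*, 2017.
- Clerico, E., Deligiannidis, G., and Doucet, A. Wide stochastic networks: Gaussian limit and PAC-Bayesian training. *ALT*, 2023.
- Coker, B., Bruinsma, W., Burt, D., Pan, W., and Doshi-Velez, F. Wide mean-field Bayesian neural networks ignore the data. *AISTATS*, 2022.
- Dai, B. and Wipf, D. Diagnosing and enhancing VAE models. *ICLR*, 2019.
- Dziugaite, G. K. and Roy, D. Computing nonvacuous generalization bounds for deep (stochastic) neural networks with many more parameters than training data. *UAI*, 2017.
- Hinton, G. and van Camp, D. Keeping neural networks simple by minimizing the description length of the weights. *COLT*, 1993.
- Hu, W., Li, Z., and Yu, D. Simple and effective regularization methods for training on noisily labeled data with generalization guarantee. *ICLR*, 2020.
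- Huang, W., Liu, C., Chen, Y., Liu, T., and Xu, R. Y. D. Demystify optimization and generalization of over-parameterized PAC-Bayesian learning. arXiv:2202.01958, 2022.
- Huix, T., Majewski, S., Durmus, A., Moulines, E., and Korba, A. Variational inference of overparameterized Bayesian neural networks: a theoretical and empirical study. arXiv:2207.03859, 2022.
- Jacot, A., Gabriel, F., and Hongler, C. Neural tangent kernel: Convergence and generalization in neural networks. *NeurIPS*, 2018.
- Langford, J. and Caruana, R. (Not) bounding the true error. *NeurIPS*, 2001.
- Nagayasu, S. and Watanabe, S. Bayesian free energy of deep ReLU neural network in overparametrized cases. Preprint, 2023.
- Nakhleh, J. and Nowak, R. Global minimizers of $\ell^p$-regularized objectives yield the sparsest ReLU neural networks. arXiv:2505.21791, 2025.
- Neumayer, S., Chizat, L., and Unser, M. On the effect of initialization: The scaling path of 2-layer neural networks. *JMLR*, 2024.
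- Savarese, P., Evron, I., Soudry, D., and Srebro, N. How do infinite width bounded norm networks look in function space? *COLT*, 2019.
- Srebro, N., Sridharan, K., and Tewari, A. Smoothness, low noise and fast rates. *NeurIPS*, 2010.
- Trippe, B. and Turner, R. Overpruning in variational Bayesian neural networks. arXiv:1801.06230, 2018.
- Wang, C. and Yang, Y. PAC-Bayes bounds for Gibbs posteriors via singular learning theory. arXiv:2604.17219, 2026.
- Wu, L. and Long, J. A spectral-based analysis of the separation between two-layer neural networks and linear methods. *JMLR*, 2022.
- Zhang, I. and Randrianarisoa, T. The impact of likelihood tempering on the limiting predictive moments of variational Bayesian linear neural networks. arXiv:2610.09132, 2026.

## A Preliminary Lemmas

Let $G$ be standard normal and $z=t/s$. The variable $\phi(t+sG)$ has mean $\mathsf M=s\psi(z)$ and variance $\mathsf V=s^2\chi(z)$, where
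$$\psi=z\Phi+p,\qquad\chi=(1+z^2)\Phi+zp-\psi^2.$$
Differentiation in $(t,s)$ gives
$$\nabla\mathsf M=(\Phi,p),\qquad\nabla^2\mathsf M=\tfrac ps(1,-z)^{\otimes2},\qquad\nabla\mathsf V=2s\big(\psi(1-\Phi),\ \Phi-\psi p\big),$$
$$\tfrac12\nabla^2\mathsf V=\mathbb E\big[(1,G)^{\otimes2}\,\mathbb I\{G>-z\}\big]-(\Phi,p)^{\otimes2}-\psi p\,(1,-z)^{\otimes2}. \tag{4}$$
Hence $\chi$ is increasing, $\|\nabla\mathsf V\|\le Cs$, and $\nabla^2\mathsf V$ is bounded. Also $\chi\le1$, since $\phi$ is 1-Lipschitz. For every unit $x$,
$$\|\nabla_\theta M(\theta;x)\|\le\sqrt2,\qquad|M(\theta;x)-\phi(\mu^\top x)|=s\psi(-|z|)\le\|\sigma\|, \tag{5}$$
where $s=\|\sigma\odot x\|$ and $z=\mu^\top x/s$.

**Lemma A.1.** There is an absolute constant $z_0\ge1$ such that, on the cone $\{z\le-z_0\}$, the function $\mathsf V$ is convex and increasing in $s$, and
$$\psi\le\Phi\le p\le|z|^3\chi,\qquad\psi^2\le\chi,\qquad\|\nabla^2\mathsf V\|\le C|z|p.$$

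*Proof.* As $z\to-\infty$, the Mills expansion gives $\Phi\sim p/|z|$, $\psi\sim p/z^2$, $\chi\sim2p/|z|^3$ and $\operatorname{Var}(G\mid G>-z)\sim z^{-2}$. The first matrix in (4) therefore has determinant asymptotic to $\Phi^2/z^2$ and trace asymptotic to $\Phi z^2$. Its least eigenvalue is at least $(1-o(1))\Phi/z^4$, while the other two matrices are $O(p^2)$. This proves convexity. The remaining claims follow from the same asymptotics. ∎

**Lemma A.2 (Initialization).** Let $\gamma>1$. The following hold whp.

(a) $\max_r\|\xi_r\|\le C\sqrt{\log m}$, which is at most $L$ and is $O(T)$.

(b) Let $\gamma<\infty$, $a>0$ and $q_a=1-\alpha a^2(\gamma-1)$. The number of $r$ with $\|\Pi\xi_r\|>aT$ is $m^{q_a+o(1)}$ if $q_a>0$, and zero if $q_a<0$.

(c) Fix $\delta>0$ and $\|\zeta\|\le\rho$. At least $m^{1/2+c}$ neurons of each sign have $\|\xi_r-T\zeta\|\le\delta T$. At most $m^{1/2-c}$ neurons have $\|\xi_r\|>(\rho+\delta)T$, and none does if $\gamma=\infty$.

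*Proof.* Part (a) is a union bound, and it implies (c) when $\gamma=\infty$. Let $\gamma<\infty$. Since $\xi^\top x_1\le\|\Pi\xi\|\le\|\xi\|$, both norms exceed $aT$ with probability $\beta^{-\alpha a^2+o(1)}$. The $\delta$-ball around $\zeta$ contains a smaller ball inside $\{\|\cdot\|\le a\}$ for some $a<\rho$. So $\xi/T$ lies in it with probability at least $\beta^{-\alpha a^2}$. Finally, $\beta^{\alpha\rho^2}=m^{1/2+o(1)}$. The claims follow from the Markov and Chebyshev inequalities for binomial counts. ∎

Call a unit vector *generic* if it is orthogonal to no input.

**Lemma A.3.** If $\sum_ia_ix_i\,\mathbb I\{u^\top x_i>0\}=0$ for all generic $u$, then $a=0$. Consequently, $\mathbb R^n$ has a basis of vectors $\phi(Xu_j)$ with generic $u_j$.

*Proof.* No two inputs are parallel, so we can cross the hyperplane $x_i^\perp$ without crossing any other. The sum then jumps by $a_ix_i$, which forces $a_i=0$. If $a$ is orthogonal to $\phi(Xu)$ for all generic $u$, differentiating in $u$ gives the hypothesis of the first claim. ∎

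We also use the following *random-sign bound*. If numbers $|t_r|\le t$ are determined by the initial means, then $\sum_rv_rt_r=O_P(t\sqrt m)$, by Chebyshev's inequality.

## B Proofs of Section 4.1

**Proof of Lemma 4.2.** An active neuron has $z_i>-z_0$ for some $i$. Therefore
$$V\ge\chi(-z_0)\Big(\min_{i,k}x_{ik}^2\Big)\|\sigma\|^2=:2c\|\sigma\|^2.$$
Substituting $s=\beta^{-1/2}s'$ shows that $c\beta s^2+\kappa(s)\ge L/2-C$. Summing over the coordinates proves the lower bound. For the upper bound, use $V\le n/\beta$ and $\kappa(\beta^{-1/2})\le L/2$. ∎

**Proof of Lemma 4.3.** The dormant set is defined by the convex constraints $\mu^\top x_i+z_0s_i\le0$. Each $s_i$ is convex in $\sigma$, so Lemma A.1 makes $V$ convex on this set. Since $\kappa''\ge1$, the potential is 1-strongly convex there. In particular,
$$\|\theta-\theta^\circ\|\le\sqrt{2\Delta}. \tag{6}$$

A dormant mean satisfies $X\mu\le0$. The projection inequality gives
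$$\|\mu-\xi\|^2\ge\|\Pi\xi\|^2+\|\mu-\Pi'\xi\|^2.$$
Conversely, take $\mu=\Pi'\xi-e/L$ and $\sigma_k=L^{-2}$. Then $z_i\le-cL$ for all $i$, so $\beta V\le1$ and $U_\xi\le\frac12\|\Pi\xi\|^2+C\log L$. These two bounds prove (a) and (b).

For (c), write $x=\sum_it_ix_i$ with $t_i\ge0$. Taking the inner product with $e$ shows that $\sum_it_i\le C$.

Suppose first that $\Delta\le\epsilon L$. By (b), $L^{-C}e^{-\Delta}\le\sigma_k\le L$ and $V\le L/\beta$. Hence $\chi(z_i)\le L^Ce^{2\Delta}/\beta$. If $|z_i|\ge L$, then $p(z_i)\le1/\beta$. Otherwise $p(z_i)\le L^3\chi(z_i)$. In both cases,
$$p(z_i)\le L^Ce^{2\Delta}/\beta. \tag{7}$$
Put $\bar z=\max_iz_i<0$. By the triangle inequality,
$$\mu^\top x\le\bar z\sum_it_is_i\le\bar z\,\|\sigma\odot x\|.$$
So $M(\theta;x)\le Lp(\bar z)$ and $\|\nabla M(\theta;x)\|\le2p(\bar z)$. By (7), both are at most $\eta/2$ throughout the convex set $\{\Delta\le\epsilon L\}$. Together with (6), this proves the bound at $\theta^\circ$ and the first case.

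Suppose now that $\Delta>\epsilon L$. Sublinearity of $\phi$, the bound $\psi^2\le\chi$ and (b) give
$$M(\theta;x)\le C\|M(\theta)\|\le C\sqrt V\le C\sqrt{\Delta/\beta}.$$
For large $\beta$, both $M(\theta;x)$ and $M(\theta^\circ;x)$ therefore lie in $[0,\beta^{-1/2}\Delta]$. ∎

Write $\Delta_r=U_r(\theta_r)-U_r^\circ$. On the event of Lemma A.2(a), the two lemmas give
$$\begin{aligned}\Delta_r&\ge P(\mu_r,\xi_r)+c\beta\|\sigma_r\|^2-C\log L&&\text{if $r$ is active},\\ \Delta_r&\le P(\mu_r,\xi_r)+C&&\text{if }\sigma_r=\beta^{-1/2}\mathbf 1.\end{aligned} \tag{8}$$

**Proof of Theorem 4.1.** Let $F=\min\mathcal E-\sum_rU_r^\circ$. Since $\gamma>5/4$, we can fix $\epsilon$ so small that $\eta\,m^{1/4}\sqrt T\to0$.

*Step 1: upper bound.* Fix $\delta\in(0,1)$. Choose finitely many signs $\varsigma_j$, masses $a_j>0$ and generic $u_j$ such that the vectors $\phi(Xu_j)$ span $\mathbb R^n$ and
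$$\sum_j\varsigma_ja_j\phi(Xu_j)=Y,\qquad\sum_ja_jg_\rho(u_j)\le\Gamma+\delta.$$
To find them, approximate a solution of (2) by a measure on finitely many generic points. Correct the small interpolation error in the basis of Lemma A.3, and add a small cancelling pair at each basis direction.

Let $\zeta_j$ attain $g_\rho(u_j)$, and put
$$t_j=\sqrt{1+\|\Pi'\zeta_j\|^2},\qquad N_j=\big\lceil a_j\sqrt m/(t_jT)\big\rceil.$$
Then $N_j\to\infty$, because $L=o(m)$. By Lemma A.2(c), there are disjoint groups of $N_j$ neurons with sign $\varsigma_j$ and $\|\xi_r-T\zeta_j\|\le\delta T$.

Place every other neuron at $\theta_r^\circ$. By Lemma 4.3(c) and the random-sign bound, these other neurons contribute $O_P(\eta)$ to $\hat f(X)$. By the spanning property, there are masses $a_j'=a_j+o_P(1)$ such that $\sum_j\varsigma_ja_j'\phi(Xu_j)$ equals $Y$ minus this contribution. Give the neurons of group $j$ the parameters
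$$\mu=\frac{a_j'\sqrt m}{N_j}u_j=(t_j+o_P(1))Tu_j,\qquad\sigma=\beta^{-1/2}\mathbf 1.$$

Since $u_j$ is generic, $|\mu^\top x_i|\ge1$ whp. By (5), each $M(\theta;x_i)$ is then within $e^{-\beta/2}$ of $\phi(\mu^\top x_i)$. Hence $\beta\|R\|^2\le n\beta m^2e^{-\beta}\to0$.

By (3), $P(t_jTu_j,T\zeta_j)=T^2t_jg_\rho(u_j)$. The actual price of a neuron in group $j$ differs from this by at most $(4\delta+o_P(1))T^2$. Since $t_j\ge1$, (8) gives whp
$$F\le T\sqrt m\sum_ja_j\big(g_\rho(u_j)+5\delta\big).$$
Here $\sum_ja_j\le(\Gamma+1)/(1-\rho)$, and $\delta$ is arbitrary. Thus $F\le(\Gamma+o_P(1))T\sqrt m$.

*Step 2: bounds at a minimizer.* Fix $\rho'\in(\rho,1)$. Call an active neuron *regular* if $\|\xi_r\|\le\rho'T$, and *exceptional* otherwise. For a regular neuron, (3) and the arithmetic–geometric mean inequality give
$$P\ge\tfrac{1-\rho'}2\big(T^2+\|\mu_r\|^2\big),\qquad P\ge T\|\mu_r\|\,g_{\rho'}(\mu_r/\|\mu_r\|). \tag{9}$$
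In particular, the error $C\log L$ in (8) is $o(P)$ for these neurons.

Exceptional neurons occur only if $\gamma<\infty$, and there are at most $m^{1/2-c}$ of them. By (8), each satisfies
$$\Delta_r\ge\tfrac14\|\mu_r\|^2+c\beta\|\sigma_r\|^2-C\log m.$$
Dormant neurons have $\Delta_r\ge0$. It follows that
$$F\ge\sum_{r\notin A}\Delta_r+(1-o(1))\sum_{r\text{ regular}}P(\mu_r,\xi_r)-o(\sqrt m). \tag{10}$$
Keeping the other nonnegative terms and using Step 1, we also get whp
$$\beta\|R\|^2+\sum_{r\notin A}\Delta_r+\sum_{r\in A}\big(T^2+\|\mu_r\|^2+\beta\|\sigma_r\|^2\big)\le CT\sqrt m. \tag{11}$$

So $|A|\le C\sqrt m/T$. By Cauchy–Schwarz, every $A'\subseteq A$ satisfies
$$\frac1{\sqrt m}\sum_{r\in A'}\|\mu_r\|\le C\big(|A'|\,T/\sqrt m\big)^{1/2}. \tag{12}$$
This quantity is bounded for $A'=A$, and it is $o(1)$ for the exceptional neurons.

*Step 3: only the active means matter.* Fix a unit $x\in\mathcal K$. The quantity $\sqrt m\,(\hat f(x)-f_{\nu_m}(x))$ equals
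$$\sum_{r\in A}v_r\big(M(\theta_r;x)-\phi(\mu_r^\top x)\big)+\sum_{r\notin A}v_r\big(M(\theta_r;x)-M(\theta_r^\circ;x)\big)+\sum_{r\notin A}v_rM(\theta_r^\circ;x).$$
We bound the three sums in absolute value.

- By (5) and (11), the first is at most $\sum_{r\in A}\|\sigma_r\|\le C\sqrt{m/\beta}$.
- By Lemma 4.3(c), Cauchy–Schwarz and (11), the second is at most $C\eta\,m^{3/4}\sqrt T+C\beta^{-1/2}T\sqrt m$.
- The third differs from the sum over all $r$ by at most $\eta|A|$, so it is $O_P(\eta\sqrt m)$.

All three are $o_P(\sqrt m)$, which proves item 3. By (11), $\|R\|=o(\sqrt m)$, so $f_{\nu_m}(X)\to Y$. If $Y\ne0$, this forces $\|\nu_m\|\ge c$. Then (12) gives $|A|\ge c\sqrt m/T$, which proves item 4.

*Step 4: passage to the limit.* The function minimized in the definition of $g_\rho$ is 2-Lipschitz in $\zeta$, so $g_{\rho'}\ge g_\rho-2(\rho'-\rho)$. The total mass in (12) is bounded independently of $\rho'$, since we may derive that bound with $\rho'=(1+\rho)/2$. Combine (9), (10) and Step 1, and let $\rho'\downarrow\rho$. This gives
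$$\int g_\rho\,d|\nu_m|-o_P(1)\le\frac F{T\sqrt m}\le\Gamma+o_P(1).$$
Bounded sets of measures on the sphere are relatively weak-* compact. The constraint in (2) is weak-* continuous, and its objective is lower semicontinuous. So a bounded, asymptotically feasible sequence has objective at least $\Gamma-o(1)$. If its objective is also at most $\Gamma+o(1)$, all its limit points solve (2). This proves items 1 and 2.

The regular neurons account for all of $F$ to leading order, so (10) also yields
$$\sum_{r\notin A}\Delta_r=o_P(T\sqrt m). \tag{13}$$
This completes the proof. ∎

## C Proofs of Section 4.2

Let $\theta_r^0=(\xi_r,\mathbf 1)$. Let $\theta_r^*$ be a global minimizer of $U_r$, chosen as a function of $\xi_r$. Put $U_r^*=U_r(\theta_r^*)$ and $\Delta_r^*=U_r(\theta_r)-U_r^*\ge0$.

**Proof of Theorem 4.4.** Here $\beta\to0$. The KL part of $U_r$ is 1-strongly convex with minimum at $\theta_r^0$, and $\|\nabla V\|\le C\|\sigma\|$. So for small $\beta$ and all $\theta$,
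$$\|\nabla U_r(\theta)\|\ge\tfrac12\|\theta-\theta_r^0\|-C\beta. \tag{14}$$
In particular $\|\theta_r^*-\theta_r^0\|\le C\beta$. Within distance $1/2$ of $\theta_r^0$, the Hessians of $V$ and $M(\cdot\,;x)$ are bounded uniformly in $\xi_r$. On that ball,
$$\nabla^2U_r=H+O(\beta+\|\theta-\theta_r^0\|),\qquad H=\operatorname{diag}(I_d,2I_d).$$

Let $f_*$ be the mean output at $(\theta_r^*)_r$. Conditioning on the initial means and using the random signs gives $f_*(x)-\hat f_0(x)=O_P(\beta)$ and $\hat f_0(x)=O_P(1)$. Let $J_r$ be the Jacobian of $M$ at $\theta_r^*$. By the law of large numbers,
$$\Theta_m:=\frac1m\sum_rJ_rH^{-1}J_r^\top\to\Theta(X,X).$$
The limit is positive definite. Indeed, a null vector $a$ satisfies $\sum_ia_ix_i\Phi(\xi^\top x_i)=0$ for all $\xi$. Scaling $\xi$ to infinity and applying Lemma A.3 gives $a=0$.

Consider the parameters $\theta_r^*+m^{-1/2}v_rH^{-1}J_r^\top\Theta_m^{-1}(Y-f_*(X))$. By Taylor's theorem, they have $\|R\|=O_P(1)$ and $\sum_r\Delta_r^*=O_P(1)$. Hence every minimizer has $\beta\|R\|^2=O_P(1)$.

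At a minimizer, put $a=(Y-\hat f(X))/\lambda$. Stationarity of (1) reads
$$\nabla U_r(\theta_r)=-2\beta v_r\nabla M(\theta_r)^\top R=m^{-1/2}v_r\nabla M(\theta_r)^\top a.$$
The middle expression is $O_P(\sqrt\beta)$, so (14) gives $\max_r\|\theta_r-\theta_r^0\|=o_P(1)$. Therefore, uniformly in $r$,
$$\theta_r-\theta_r^*=m^{-1/2}v_r\big(H^{-1}J_r^\top+o_P(1)\big)a.$$
The mean value theorem now gives $\hat f(x)-f_*(x)=(\Theta(x,X)+o_P(1))\,a$. On the training inputs, this says $Y-f_*(X)=(\Theta(X,X)+\lambda I+o_P(1))\,a$. Solving for $a$ completes the proof. ∎

For Theorem 4.5 we need to show that dormant neurons can correct the output cheaply. Define
$$G_i=\{r:\ v_r=1,\ \|\xi_r-L^{1/4}\omega_i-x_i\|\le\tfrac12\}.$$
These sets are disjoint for large $m$. Each neuron belongs to $G_i$ with probability at least $e^{-C\sqrt L}$. So whp $|G_i|=m^{1-o(1)}$ when $\gamma<\infty$.

**Lemma C.1 (Correction by dormant neurons).** Let $1<\gamma<5/4$, with inputs in convex position. Let $G_i'\subseteq G_i$ have $|G_i'|\ge|G_i|/3$, and suppose $\|\theta_r-\theta_r^\circ\|\le\tau\le m^{-1/4}$ on these sets. For every $D\in\mathbb R^n$ with $\|D\|\le L\sqrt m$, we can move these neurons so that $R$ changes by exactly $D$ and $\sum_rU_r$ increases by at most
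$$m^{o(1)}\big(\tau\beta\|D\|+\beta^2\|D\|^2/m\big).$$

*Proof.* Let $r\in G_i$ and drop the index $r$. We have $\xi^\top x_i\in[\frac12,\frac32]$. The vector $\xi-(\xi^\top x_i)x_i$ is orthogonal to $x_i$, and its inner product with every other input is at most $-cL^{1/4}$. Hence it equals $\Pi'\xi$, and $\|\Pi\xi\|\le3/2$.

By Lemma 4.3(b), at $\theta^\circ$ we have $|\mu^\top x_i|\le C\sqrt{\log L}$ and $\mu^\top x_j\le-cL^{1/4}$ for $j\ne i$. The $s_j$ are within constant factors of one another, because the inputs have no zero entry. Thus $z_j/z_i\to\infty$. Inequality (7) gives $z_i^2\ge L$, so $p(z_j)\le\beta^{-2}$ for $j\ne i$.

It also follows that $\theta^\circ$ is interior to the dormant set. Stationarity in $\mu$ reads
$$\xi-\mu=2\beta\sum_js_j\psi(z_j)(1-\Phi(z_j))\,x_j.$$
Taking the inner product with $x_i$ gives $\frac12\le2\beta L\sum_j\Phi(z_j)$. Therefore $\Phi(z_i)\ge1/(5\beta L)$.

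Now consider the ball $\|\theta-\theta^\circ\|\le m^{-1/8}$. Here $L$ is of order $\log m$, and at the center $L^{-C}\le\sigma_k\le L$ and $\|\mu\|\le L$. So each $|z_j|$ is at most $L^C$ and varies by at most $L^Cm^{-1/8}$ on the ball. Hence $p(z_j)$ and $\Phi(z_j)$ vary by factors $1+o(1)$. By (7) and Lemma A.1, $\|\nabla^2U_\xi\|\le L^C$ on the ball.

Add $h_ix_i$ to every mean in $G_i'$, and let $\Psi$ be the resulting change in $R$. Then
$$\frac{\partial\Psi_j}{\partial h_i}=x_i^\top x_j\sum_{r\in G_i'}\Phi(z_j(\theta_r)).$$
Change variables to $b_i=k_ih_i$, where $k_i=\sum_{r\in G_i'}\Phi(z_i(\theta_r^\circ))\ge m^{1-o(1)}/\beta$. On the ball $\|b\|\le2\|D\|$,
$$|h_i|\le m^{o(1)}\beta\|D\|/m\le m^{-1/4},$$
where the last step uses $\gamma<5/4$. The estimates above therefore apply and give $\partial\Psi/\partial b=I+o(1)$.

Thus $b\mapsto b-\Psi+D$ is a contraction of this ball into itself, and its fixed point has $\Psi=D$. Since $\nabla U_r(\theta_r^\circ)=0$, each moved neuron pays at most $L^C(\tau+|h_i|)|h_i|$. Summing over at most $m$ neurons proves the lemma. ∎

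**Proof of Theorem 4.5.** By Lemmas 4.2 and 4.3(a),
$$U_r^*\le\tfrac12\min\{T^2,\|\Pi\xi_r\|^2\}+C\log L,$$
and every misplaced neuron has $\Delta_r^*\ge cL$. Since $U_r(\theta)\ge\frac12\|\theta-\theta_r^0\|^2$, we have $\|M(\theta_r^*)\|\le CT$. Hence $\sum_rv_rM(\theta_r^*)=O_P(T\sqrt m)$.

*Step 1: few neurons are misplaced.* Take the basis directions $u_j$ of Lemma A.3. For each $j$ and each sign, give $\lceil\sqrt m\rceil$ neurons of that sign the mean $t_j^\pm u_j$ and $\sigma=\beta^{-1/2}\mathbf 1$. Leave the other neurons at $\theta_r^*$.

Whp we can choose $t_j^\pm\in[T,L]$ so that $R$ vanishes, apart from the exponentially small errors bounded in Step 1 of the proof of Theorem 4.1. Each modified neuron has $U_r\le CL^2$. So every minimizer satisfies
$$\beta\|R\|^2+\sum_r\Delta_r^*\le m^{1/2+o(1)}.$$
This gives $\hat f(X)\to Y$ and the bound on the number of misplaced neurons.

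*Step 2: none is misplaced when $\gamma<5/4$.* For $r\in G_i$ we have $U_r^\circ\le C\log L$. By Lemma 4.2, every $\theta$ with $U_r(\theta)\le U_r^\circ+1$ is dormant. In particular $\theta_r^*=\theta_r^\circ$.

Apply Lemma C.1 to the configuration $(\theta_r^*)_r$, with $\tau=0$ and $D=-R$. It follows that every minimizer has $\sum_r\Delta_r^*\le\beta^2m^{o(1)}$. At a minimizer, at least half of each $G_i$ therefore has $\Delta_r^*\le\beta^2m^{-1+o(1)}<1$. By (6), these neurons lie within $\tau=\beta m^{-1/2+o(1)}\le m^{-1/4}$ of $\theta_r^\circ$.

Take any neuron $r_0$ and reset it to $\theta_{r_0}^*$. This saves $\Delta_{r_0}^*$ and changes $R$ by a vector of norm at most $C(L+\Delta_{r_0}^*)^{1/2}\le L\sqrt m$. Undo that change with Lemma C.1, using the neurons just found other than $r_0$. Since $\beta^2/\sqrt m\le m^{-2c}$, minimality gives
$$\Delta_{r_0}^*\le m^{-c}(L+\Delta_{r_0}^*).$$
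Thus $\max_r\Delta_r^*=o(1)$, and no neuron is misplaced.

*Step 3: counting.* If $5/4\le\gamma<\gamma_c$, then $q>1/2$, so the misplaced neurons are negligible compared with $m^q$. If $\gamma<5/4$, there are none. In both cases, item 2 follows from Lemma A.2(b) with $a=1\pm\delta$, by letting $\delta\downarrow0$. ∎

**Proof of Theorem 4.6.** Fix a narrowest interpolant, with weights $u_1,\dots,u_{k^*}$. Put $C_1=1+\sum_j\|u_j\|^2$ and $C_0=4C_1/d$.

Give $k^*$ neurons of the appropriate signs the means $\sqrt m\,u_j$ and $\sigma=\beta^{-1/2}\mathbf 1$. Place the others at $\theta_r^\circ$. Then $\|R\|\le C(\beta^{-1/2}+m\eta)$, so $\beta\|R\|^2\le C$. By (8), whp
$$\min\mathcal E-\sum_rU_r^\circ\le\tfrac12k^*T^2+C_1m\le\tfrac12\big(k^*+\tfrac12\big)T^2.$$

Since $\max_r\|\xi_r\|=o(T)$, every active neuron has $\Delta_r\ge(\frac12-o(1))T^2+c\beta\|\sigma_r\|^2$. Hence $|A|\le k^*$. Moreover, $\beta\|R\|^2$, every dormant $\Delta_r$ and every active $\beta\|\sigma_r\|^2$ are at most $CL$. By (5) and Lemma 4.3(c),
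$$|\hat f(x)-f_{\nu_m}(x)|\le C\sqrt m\,L\beta^{-1/2}\to0$$
uniformly over unit $x\in\mathcal K$. In particular $f_{\nu_m}(X)\to Y$.

Once the signs and activation patterns of a network are fixed, its output vectors on $X$ form a linear image of a polyhedral cone, which is closed. So the outputs of networks with fewer than $k^*$ neurons form a finite union of closed sets. This union does not contain $Y$, and hence $|A|\ge k^*$ whp. ∎

## D Proofs of Section 4.3

**Proof of Theorem 4.7.** Condition on the sample. Since $g_\rho\le1$, we have $\Gamma\le B$. Since $\gamma>5/2$, we can choose $\epsilon$ so that $\beta\eta^2m^{3/2}T\to0$. Write
$$\sqrt m\,(\hat f-b_m)=\sum_{r\in A}v_rM(\theta_r;\cdot)-\sum_{r\in A}v_rM(\theta_r^\circ;\cdot)+\sum_{r\notin A}v_r\big(M(\theta_r;\cdot)-M(\theta_r^\circ;\cdot)\big).$$
All estimates below are uniform on the whole sphere.

*The third sum.* By (5) and (6), its $r$th term is at most $2\sqrt{\Delta_r}$ in absolute value. By (13), the neurons with $\Delta_r>\epsilon L$ contribute at most $2\sum_{r\notin A}\Delta_r/\sqrt{\epsilon L}=o_P(\sqrt m)$.

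Let $\Sigma$ be the sum of $\Delta_r$ over the remaining dormant neurons. Resetting them to $\theta_r^\circ$ saves $\Sigma$, and by Lemma 4.3(c) it changes $R$ by at most $\eta\sqrt{nm\Sigma}$. Minimality gives
$$\Sigma\le2\beta\|R\|\,\eta\sqrt{nm\Sigma}+n\beta\eta^2m\Sigma.$$
With (11), this yields $\Sigma\le C\beta\eta^2m^{3/2}T\to0$. These neurons therefore contribute at most $2\sqrt{m\Sigma}=o_P(\sqrt m)$.

*The first sum.* By (5) and (11), it equals $\sqrt m\,(f_{\nu_m}+o_P(1))$. Step 4 of the proof of Theorem 4.1 gives $\|\nu_m\|\le B/(1-\rho)+o_P(1)$.

*The second sum.* By (5) and Lemma 4.3(b), replacing each $M(\theta_r^\circ;x)$ by $\phi(x^\top\Pi'\xi_r)$ changes it by at most $C|A|\sqrt{\log L}=o(\sqrt m)$. After this replacement, its variation norm is at most $\sum_{r\in A}\|\xi_r\|$. Exceptional neurons contribute $o(\sqrt m)$ to this total. Regular neurons satisfy
$$P\ge\tfrac12\big(T^2-\|\xi_r\|^2\big)\ge(1-\rho')\,T\|\xi_r\|.$$
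By (10), letting $\rho'\downarrow\rho$, the total is at most $\sqrt m\,(B/(1-\rho)+o_P(1))$.

*Conclusion.* Whp, the function $\hat f-b_m-f^*$ is uniformly within $o(1)$ of a function $h$ with variation norm at most $B'=4B/(1-\rho)$. Since $\hat f(X)\to Y$ and $b_m(X)\to0$, also $h(X)\to0$. Functions of variation norm at most $B'$ are bounded by $B'$. By the contraction inequality, their worst-case Rademacher complexity satisfies $\mathfrak R_n\le2B'/\sqrt n$.

We use the following consequence of Theorem 1 of Srebro et al. (2010) for the squared loss. For a class bounded by $B'$, with probability at least $1-\delta$, every member $h$ satisfies
$$\mathbb Eh^2\le\frac2n\sum_ih(x_i)^2+K'\Big(\mathfrak R_n^2\log^3n+\frac{B'^2\log(1/\delta)}n\Big),$$
where $K'$ is an absolute constant. Applying this bound, and removing the conditioning by dominated convergence, proves the theorem. ∎

**Proof of Proposition 4.8.** Given the inputs and any internal randomness, the predictor lies in a space of dimension at most $n+1$ that does not depend on $u$. Subtract the linear function $u^\top x/2$ and extend evenly from the hemisphere to the sphere. The risk becomes the squared error of approximating $|u^\top x|/2$ from a space of dimension at most $n+d+1$.

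By the Eckart–Young theorem, its average over $u$ is at least the corresponding tail sum of squared singular values of the kernel $|u^\top x|/2$. On spherical harmonics of even degree $k$, these singular values have order $k^{-(d+2)/2}$ and multiplicity of order $k^{d-2}$ (Bach, 2017, Appendix D). The tail starts at a degree of order $n^{1/(d-1)}$, so its sum is at least $c_d\,n^{-3/(d-1)}$. ∎
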